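# The Detection Boundary for Unobserved Treatment Effect Heterogeneity in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the smallest amount of unobserved treatment effect heterogeneity that can be detected in a sharp or fuzzy regression discontinuity design with continuous covariates. Let $b_n$ be the uniform convergence rate of the first-stage estimator of the conditional local average treatment effect. Without smoothness in the outcome, the detection boundary is $b_n/\log n$. Testing is then nearly as hard as estimating the effect function, and polynomially harder than testing with that function known. If the outcome distribution functions have Hölder smoothness $\lambda$, the boundary is the larger of $(b_n/\log n)^\lambda$ and the boundary for a known effect function. A single test, valid without smoothness in the outcome, attains all these rates. The lower bound also holds for an integrated conditional moment distance, for which it rules out the one-dimensional rate under bounded densities, even with one covariate.

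## 1 Introduction

Researchers who find that a treatment effect varies with covariates usually want to know whether those covariates account for all of the variation. Song and Zhao (2026) test this in regression discontinuity (RD) designs. They add an estimate of the conditional local average treatment effect (CLATE) $\tau(X)$ to the untreated outcomes and check whether the resulting distribution jumps at the cutoff. A non-rejection is informative only if one knows how much heterogeneity the test could have missed.

Existing theory does not give this amount. It describes power against fixed directions of departure, under conditions that make the first-stage error asymptotically linear. It leaves open whether an unknown $\tau$ has an intrinsic cost, or whether a better correction for the first stage would remove the cost.

This paper shows that there is an intrinsic cost and computes it. Suppose that there are $d$ covariates, and that the distribution of the data has smoothness $s$ in the covariates and $\beta$ in the running variable. Put

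$$
\omega=\frac1\beta+\frac ds,\qquad A=2+\omega,\qquad b_n=\Big(\frac{\log n}{n}\Big)^{1/A},\qquad \delta_n=\frac{b_n}{\log n},
$$

$$
q_n=n^{-1/(A-d/(2s))},\qquad r_n=n^{-1/(A-d/s)}=n^{-\beta/(2\beta+1)}.
$$

We measure heterogeneity by the mean absolute unexplained effect. The detection boundaries are as follows.

| Outcome distribution | $\tau$ known | $\tau$ unknown |
|---|---|---|
| No smoothness, or bounded density | $q_n$ | $\delta_n$ |
| Distribution function Hölder of order $\lambda\ge1$ | $q_n$ | $q_n\vee\delta_n^\lambda$ |

An unknown CLATE is therefore costless exactly when $\lambda\ge A/(A-d/(2s))$. This threshold lies strictly between 1 and 2. A Lipschitz density suffices in every dimension, and a bounded density suffices in none. The researcher does not need to know $\lambda$.

The cause is a problem of alignment. Take an outcome density made of a smooth envelope and a fine ripple. A homogeneous effect moves the two together. Suppose instead that treatment moves the ripple half a period further than the envelope. To notice this, one must locate the envelope to within a fraction of a period. Within a covariate cell the data locate it only to within many periods, and pooling cells does not help because each has its own shift.

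The closest work is Song and Zhao (2026), whose integrated conditional moment (ICM) process converges at a one-dimensional RD rate. Their local power theorem concerns a fixed direction and a compact set of frequencies, and our results do not contradict it. We show that the optimal one-dimensional rate $r_n$ can hold uniformly, in an ICM distance between distribution functions, only if $\lambda\ge A/(A-d/s)$.

Section 2 discusses earlier work. Section 3 sets up the problem and defines the statistics. Section 4 gives the detection boundaries, Section 5 treats unknown $\lambda$, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Literature

Heckman, Smith and Clements (1997) and Ding, Feller and Miratrix (2019) bound unexplained effect variation through the quantile coupling. The transformed outcome used here is due to Hsu, Huang and Xu (2023). With continuous covariates, they replace distribution functions by their integrals in order to handle the estimated CLATE. Song and Zhao (2026) use characteristic functions in the RD setting. Recent orthogonal tests (Lu and Song, 2026) and minimax results (Kennedy et al., 2024; Liu and Neykov, 2026) concern the conditional average effect itself, and not the heterogeneity it leaves unexplained.

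The rate $q_n$ is of the classical nonparametric testing type (Ingster and Suslina, 2003), and its derivation for known $\tau$ is standard. Collier (2012) shows that a single unknown shift costs at most a logarithmic factor when two curves are compared. We find that a shift depending on covariates can cost a power of $n$.

Powers of a first-stage rate appear in two other literatures. They are worst-case rates over classes of smooth functionals (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). They also underlie sufficient conditions for root-$n$ estimation of a regression error distribution (Müller, Schick and Wefelmeyer, 2009). Neither literature gives a lower bound for the present hypothesis.

Our proofs borrow several devices. Moment-matching priors and unbiased estimation of polynomials of logarithmic degree come from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Han, Jiao and Mukherjee (2020). Truncating products across resolutions follows Kerkyacharian and Picard (1996) and Robins et al. (2008). To our knowledge, the ripple construction and the resulting boundaries are new.

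## 3 Testing Framework

### 3.1 Model

We observe $n$ independent copies of $(Y,D,X,R)$. The treatment $D$ is binary, $Y=DY_1+(1-D)Y_0$ with $Y_0,Y_1\in[0,1]$, $X\in\mathcal X=[0,1]^d$ with $d\ge1$, and $R\in[-1,1]$. The cutoff is zero. For $a\in\{0,1\}$ let

$$
H_a(y,x,r)=f_{XR}(x,r)\,\mathbb P(Y\le y,D=a\mid X=x,R=r),\qquad G_a(y,x)=H_a(y,x,0^+)-H_a(y,x,0^-).
$$

Let $F_a(\cdot\mid x)$ be the distribution function of $Y_a$ among compliers at the cutoff with $X=x$. Let $M(x)$ be $f_{XR}(x,0)$ times the complier share.

A function is *$(\sigma,L)$-Hölder* if its derivatives up to order $\lceil\sigma\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\sigma-\lceil\sigma\rceil+1$ and constant $L$. Fix $s,\beta>0$.

**Assumption A1 (Identification)** The density $f_{XR}(x,\cdot)$ is continuous at zero, $G_1=MF_1$, and $G_0=-MF_0$.

**Assumption A2 (First stage)** $M(x)\ge1/L$ for all $x$.

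**Assumption A3 (Smoothness)** On each side of the cutoff, including the one-sided limits, $H_a(y,\cdot,r)$ is $(s,L)$-Hölder and $H_a(y,x,\cdot)$ is $(\beta,L)$-Hölder, for all values of the other arguments.

Assumption A1 is the usual consequence of continuity and the absence of defiers (Frandsen, Frölich and Melly, 2012). Let $\mathcal P$ be the class of laws satisfying A1–A3. It imposes no smoothness in $y$, so mass points are allowed. The CLATE $\tau(x)$ is the difference between the means of $F_1(\cdot\mid x)$ and $F_0(\cdot\mid x)$.

### 3.2 Hypothesis of interest

The density-weighted jump in the conditional distribution function of $W=Y+(1-D)\tau(X)$ is

$$
\Delta(y,x)=G_1(y,x)+G_0(y-\tau(x),x)=M(x)\{F_1(y\mid x)-F_0(y-\tau(x)\mid x)\}.
$$

The null hypothesis is $\mathbb H_0:\Delta=0$. We use three distances from it:

$$
S_1=\iint|\Delta|\,dy\,dx,\qquad S_2^2=\iint\Delta^2\,dy\,dx,\qquad S_{\rm ICM}^2=\iiint\Delta(y,x)\Delta(y,x')e^{-|x-x'|^2/2}\,dy\,dx\,dx'.
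$$

Since $\Delta(\cdot,x)$ vanishes outside $[-1,2]$, we have $S_1\le\sqrt3S_2$. Also $S_{\rm ICM}\le S_2$.

The quantile formula for the Wasserstein distance gives

$$
S_1\le f_R(0)\,\mathbb E\big[\,|Y_1-Y_0-\tau(X)|\,\mathbf 1\{\text{complier}\}\mid R=0\big],
$$

with equality under rank invariance. Thus $S_1$ is the mean absolute unexplained effect under rank invariance, and its sharp lower bound otherwise. Up to a constant, $S_{\rm ICM}^2$ is the population Cramér–von Mises criterion of Song and Zhao, with the Gaussian weight on the outcome frequency $w$ replaced by $w^{-2}$.

For a class of laws and a distance $S$, define

$$
\mathcal R_n(\rho)=\inf_{\mathcal T}\Big\{\sup_{P:\,\Delta=0}\mathbb E_P\mathcal T+\sup_{P:\,S\ge\rho}\mathbb E_P(1-\mathcal T)\Big\},
$$

where $\mathcal T$ ranges over all randomized tests. We call $\rho_n$ the *detection boundary* if $\limsup_n\mathcal R_n(C\rho_n)\to0$ as $C\to\infty$ and $\liminf_n\mathcal R_n(c\rho_n)\to1$ as $c\to0$.

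### 3.3 Test Statistics

Write $b=b_n$. Draw $N\sim\text{Poisson}(n/2)$, and accept on the exponentially unlikely event $N>n$. Otherwise assign the first $N$ observations at random to seven groups, which we may treat as independent Poisson samples. One group is a pilot. The others form two triples, each with groups I, II and III. The symbol $\mathbb P_n$ denotes a sum over a subsample divided by its expected size.

Each random function $\hat\xi$ below is computed once from each triple, giving copies $\hat\xi$ and $\hat\xi'$. We estimate the norm of their common mean by

$$
\mathsf S(\hat\xi)=\max\{0,\langle\hat\xi,\hat\xi'\rangle\}^{1/2}.
$$

**Kernel weights.** For a resolution $\varepsilon\in(0,1]$, let $\mathcal Q_\varepsilon$ partition $\mathcal X$ into dyadic cubes with side in $(\varepsilon^{1/s}/2,\varepsilon^{1/s}]$. Let $\Pi_\varepsilon$ be the kernel of the $L_2$ projection onto piecewise polynomials of degree less than $s$ on these cubes. Take a bounded $\kappa$ supported on $[0,1]$, with $\int\kappa=1$ and $\int r^j\kappa(r)dr=0$ for $1\le j<\beta$. With $h=\varepsilon^{1/\beta}$, set

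$$
\mathcal K_\varepsilon(x)=\Pi_\varepsilon(x,X)\,h^{-1}\kappa(|R|/h)\operatorname{sign}(R),\qquad \hat G_{a,\varepsilon}(y,x)=\mathbb P_n[\mathbf 1\{Y\le y,D=a\}\mathcal K_\varepsilon(x)].
$$

**Pilot.** Let $\tilde G_a$ be $\hat G_{a,b}$ computed from the pilot. Put $\hat M(x)=\max\{\tilde G_1(1,x),1/L\}$. Let $\hat\tau(x)$ be $\int y\,(\tilde G_0+\tilde G_1)(dy,x)/\hat M(x)$, truncated to $[-1,1]$. The pilot error is

$$
t=\tau-\hat\tau=\frac{u}{1-v},\qquad u=\frac{M(\tau-\hat\tau)}{\hat M},\qquad v=1-\frac M{\hat M}.
$$

The pair $(u,v)$ has the linear estimator

$$
(\hat u_\varepsilon,\hat v_\varepsilon)(x)=(0,1)+\mathbb P_n[(Y-\hat\tau(x)D,\,-D)\,\mathcal K_\varepsilon(x)]/\hat M(x).
$$

**Powers of the pilot error.** Split group III at random into $m=\lceil c_*\log n\rceil$ folds. In each fold, let $\hat\zeta_1$ be $(\hat u,\hat v)$ at resolution $b/2$. For $j\ge2$, let $\hat\zeta_j$ be its increment from resolution $b2^{1-j}$ to $b2^{-j}$.

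Write a monomial of degree $l$ in $(u,v)$ as an ordered product of $l$ factors. Estimate it by a sum over all $(j_1,\dots,j_l)$ with $j_1+\dots+j_l\le m$. Each summand is a product whose $i$th factor is the relevant coordinate of $\hat\zeta_{j_i}$ from fold $i$.

Apply this rule term by term to the power series of $t^p=u^p(1-v)^{-p}$ and of $t_*=t-u=uv/(1-v)$. This defines $\hat t_p$ and $\hat t_*$ as finite sums. Put $\hat t_0=1$. The small constants $c_*$ and $c_0$ are fixed in (1) below.

**A statistic that needs no smoothness in the outcome.** Let $K=c_0/\delta_n$. Take a real kernel $\Phi$ with integral one whose Fourier transform is smooth and supported in $[-1,1]$. A superscript $K$ denotes convolution in $y$ with $K\Phi(K\cdot)$. With $\hat G_a=\hat G_{a,b2^{-m}}$ from group I, define

$$
\hat\Delta(y,x)=\hat G_1^K(y,x)+\sum_{p\ge0}\frac{(-1)^p\hat t_p(x)}{p!}\,\partial_y^p\hat G_0^K(y-\hat\tau(x),x),
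$$

$$
\tilde\varpi(y,x)=-\int\frac{K\,\tilde G_0(dz,x)}{1+K^2(y-\hat\tau(x)-z)^2},\qquad V=1+\frac{|\tilde\varpi|}{\log n}.
$$

The statistic is $T_n=\mathsf S(\hat\Delta/\sqrt V)$, with the inner product of $L_2([-1,2]\times\mathcal X)$. The weight discounts neighborhoods of mass points.

**A statistic that uses smoothness.** For integers $w\ge1$ let

$$
\phi_a(w,x)=\int e^{\mathrm iwy}G_a(dy,x),\qquad \gamma=\phi_1+e^{\mathrm iw\tau}\phi_0 .
$$

Regard complex sequences as a real Hilbert space with $\|\xi\|^2=\pi^{-1}\sum_{w\ge1}|\xi(w)|^2/w^2$. For sequence-valued functions of $x$, put

$$
\|\xi\|_2^2=\int\|\xi(x)\|^2dx,\qquad \|\xi\|_{\rm ICM}^2=\iint\langle\xi(x),\xi(x')\rangle e^{-|x-x'|^2/2}dx\,dx'.
$$

Since $\int\Delta\,dy=0$, Parseval's identity on $[-\pi,\pi]$ gives $S_2=\|\gamma\|_2$ and $S_{\rm ICM}=\|\gamma\|_{\rm ICM}$. Let $\theta=d/(2s)$ for the first norm and $\theta=d/s$ for the second. Then $\rho_0=n^{-1/(A-\theta)}$ equals $q_n$ or $r_n$, respectively.

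Given $\lambda\in[1,2]$, now let $K=2^{\bar k}$ be the largest power of two not exceeding $c_0(\rho_0\vee\delta_n^\lambda)^{-1/\lambda}$. Put

$$
\varepsilon_k=2^{-k\lambda},\qquad \rho=\varepsilon_{\bar k}\asymp\rho_0\vee\delta_n^\lambda,\qquad \eta_k=\rho\,2^{k(\lambda-1)}(k+1)^{-2}.
$$

From group I compute $\hat\phi_{a,k}(w,x)=\mathbf 1\{w\le2^k\}\int e^{\mathrm iwy}\hat G_{a,\varepsilon_k}(dy,x)$ and $\hat\psi_k=\hat\phi_{0,k}-\hat\phi_{0,k-1}$, where $\hat\phi_{0,-1}=0$. With $\hat u$ from group II, define

$$
\hat\Gamma=\mathrm iw\hat t_*+\sum_{p\ge2}\frac{(\mathrm iw)^p\hat t_p}{p!},\qquad
\hat\gamma=\hat\phi_{1,\bar k}+e^{\mathrm iw\hat\tau}\Big\{\hat\phi_{0,\bar k}(1+\hat\Gamma)+\sum_{k=0}^{\bar k}\mathrm iw\,\hat\psi_k\,\hat u_{\eta_k}\Big\}.
$$

The statistic is $T_{n,\lambda}=\mathsf S(\hat\gamma)$, in the chosen norm.

## 4 Asymptotic Theory

Smoothness in the outcome enters through one further condition.

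**Assumption B (Outcome smoothness)** For a given $\lambda\ge1$, $G_a(\cdot,x)$ is $(\lambda,L)$-Hölder on $\mathbb R$ for all $a$ and $x$.

Let $\mathcal P_\lambda\subset\mathcal P$ be the resulting class. The case $\lambda=1$ means bounded complier densities, and $\lambda=2$ means Lipschitz densities. The lower bounds require $L$ to exceed a constant depending on $(d,s,\beta,\lambda)$, which we assume throughout.

Lemma A1 in the Appendix provides a pilot event $\mathcal E$, of probability $1-O(1/n)$, on which $|t|,|u|,|v|\le Cb$. In all upper bounds, moments are conditional on a pilot in $\mathcal E$. The next lemma shows that all powers of the pilot error can be estimated with a bias well below their worst-case size.

**Lemma 1.** *There is a constant $C_1$, independent of $c_*\le1$, such that uniformly over $\mathcal P$, $x$ and $p\ge1$, for large $n$, we have $|t|\le C_1b$ and*

$$
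|\mathbb E\hat t_p-t^p|\le2^{-m/2}(C_1b)^p,\qquad(\mathbb E\hat t_p^2)^{1/2}\le2^{\omega m}(C_1b)^p .
$$

*The same bounds hold for $\hat t_*$ and $t_*$, with $p=2$ on the right.*

Put $\Lambda=2^{(2\omega+1)m}$. We choose $c_*\le1$, and then $c_0\le1$, small enough that

$$
\Lambda^2\le Cb^{-\min\{1,d/(2s)\}/4},\qquad \exp(2C_1c_0\log n)\le2^{m/4}.\tag{1}
$$

Both statistics have $Kb\le c_0\log n$.

### 4.1 Undetectable alternatives

**Proposition 1.** *For every $\lambda\ge1$ there are $c>0$ and two sequences of priors on sharp, rank-invariant designs in $\mathcal P_\lambda$ with the following properties.*

*(i) Under the first, $Y_1-Y_0=\tau(X)$ at the cutoff.*

*(ii) Under the second, $\min(S_1,S_2,S_{\rm ICM})\ge c\delta_n^\lambda$.*

*(iii) The total variation distance between the two induced laws of the sample tends to zero.*

The proposition applies to every test, including tests with orthogonalized or higher-order corrections for the first stage. It does not arise from a failure of identification, since rank invariance holds under both priors.

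### 4.2 Detection boundaries

**Theorem 1.** *For the distance $S_1$, on either $\mathcal P$ or $\mathcal P_1$, there are $0<c<C<\infty$ such that*

$$
\mathcal R_n(c\delta_n)\to1,\qquad \mathcal R_n(C\delta_n)\to0 .
$$

*The second limit is attained by rejecting when $T_n>\delta_n/c_0$.*

The boundary has the same power of $n$ as the first-stage error. A test can see below the uniform first-stage error by a factor of order $\log n$, and no further.

**Theorem 2.** *Let $\lambda\ge1$.*

*(i) For $S_1$ and $S_2$, the detection boundary on $\mathcal P_\lambda$ is $q_n\vee\delta_n^\lambda$.*

*(ii) For $S_{\rm ICM}$, the rate $r_n\vee\delta_n^\lambda$ is a lower bound on $\mathcal P_\lambda$. It is the detection boundary if $\lambda\le2$ or $d/s\le2+1/\beta$.*

*(iii) If the test may use the true $\tau$, the boundary on $\mathcal P$ and on $\mathcal P_\lambda$ is $q_n$ for $S_1$ and $S_2$, and $r_n$ for $S_{\rm ICM}$.*

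For example, take $s=\beta=2$ and three covariates. With $\tau$ known, the boundaries are $n^{-4/13}$ for $S_1$ and $n^{-2/5}$ for $S_{\rm ICM}$. With $\tau$ unknown and bounded densities, both become $n^{-1/4}(\log n)^{-3/4}$. The known-$\tau$ rates return at $\lambda=16/13$ and $\lambda=8/5$, respectively.

**Remark 1.** The proof shows that $T_{n,\lambda\wedge2}$ estimates $S_2$ with error $O_p(q_n\vee\delta_n^\lambda)$, uniformly on $\mathcal P_\lambda$. By Theorem 2 this is also the optimal estimation rate. Under rank invariance it gives an upper confidence bound on the unexplained effect.

**Remark 2.** The results hold with $1/\beta=0$ for an experiment with imperfect compliance and a fair-coin assignment $Z$. Replace the factor involving $R$ in $\mathcal K_\varepsilon$ by $2(2Z-1)$, and let the bump functions in the lower bounds depend on $x$ only. The proofs are otherwise unchanged.

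## 5 Critical Values

The critical value for $T_{n,\lambda}$ depends on $\lambda$, and overstating $\lambda$ may destroy size control. We avoid this by using a statistic only when the data confirm the smoothness that it needs. This section uses the norm $\|\cdot\|_2$. Write $\xi^{[k]}$ for the restriction of a sequence to $2^{k-1}<w\le2^k$, and $\tilde\phi_0$ for the transform of $\tilde G_0$.

- **Step 1.** Form the grid $\lambda_l=1+l/\lceil\log n\rceil$, $l=0,1,\dots$, ending at the first point with $\delta_n^{\lambda_l}\le q_n$. For large $n$ it lies in $[1,2]$.
- **Step 2.** Retain a grid point if, with its tuning parameters and for all $k\le\bar k$,
$$\mathsf S(\hat\phi_{0,k}^{[k]})\le B\varepsilon_k\quad\text{and}\quad\sup_x\|\tilde\phi_0^{[k]}(x)\|\le B(2^{-k}+b).$$
- **Step 3.** Reject if $T_n>\delta_n/c_0$, or if $T_{n,\lambda_l}>B'(q_n\vee\delta_n^{\lambda_l})$ at some retained point.

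**Theorem 3.** *For every $\alpha\in(0,1)$ there are $B,B',C$, depending only on $(\alpha,d,s,\beta,L)$, such that the following hold for large $n$.*

*(i) The test has size at most $\alpha$ over all null laws in $\mathcal P$.*

*(ii) It has power at least $1-\alpha$ at every $P\in\mathcal P$ with $S_1\ge C\delta_n$.*

*(iii) For all $\lambda\ge1$ simultaneously, it has power at least $1-\alpha$ at every $P\in\mathcal P_\lambda$ with $\max(S_1,S_2)\ge C(q_n\vee\delta_n^\lambda)$.*

Validity under irregular outcome distributions thus costs nothing in rate when the outcome distribution is smooth.

## 6 Conclusion

The cost of an unknown CLATE in testing for unobserved heterogeneity is $(b_n/\log n)^\lambda$. It is governed by the smoothness of the outcome distribution, which a fixed-frequency analysis does not register.

Two limitations remain. The critical values use the smoothness bounds in Assumption A3 and are conservative, so a practical calibration needs further work. For $S_{\rm ICM}$ with both $\lambda>2$ and $d/s>2+1/\beta$, we have only a lower bound.

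## Appendix

### A.1 Notation

Constants $c,C>0$ may change from line to line. In the upper bounds they are uniform over $P$ and $\lambda\in[1,2]$. We write $x\preceq y$ when $x\le Cy(\log n)^C$, and we take $n$ large.

In a Poisson subsample of expected size $n'$, $\mathbb P_n\xi$ has mean $\mathbb E\xi$ and variance $\mathbb E|\xi|^2/n'$. Statistics computed from disjoint covariate cubes are independent.

### A.2 Preliminary results

Assumption A3 gives $f_{XR}\le2L$. The weight $\mathcal K_\varepsilon(x)$ is bounded by $C\varepsilon^{-\omega}$ and is nonzero with probability at most $C\varepsilon^\omega$. Taylor expansion in $r$, followed by polynomial reproduction in $x$, bounds the bias. Hence

$$
\mathbb E\mathcal K_\varepsilon(x)^2\le C\varepsilon^{-\omega},\qquad \sup_{y,x}|\mathbb E\hat G_{a,\varepsilon}-G_a|\le C\varepsilon.\tag{2}
$$

Integration by parts shows that $(\hat u_\varepsilon,\hat v_\varepsilon)$ also has bias $O(\varepsilon)$.

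**Lemma A1.** *There is an event $\mathcal E$ of probability $1-O(1/n)$ on which $\sup_{a,y,x}|\tilde G_a-G_a|\le Cb$. On this event $|t|,|u|,|v|\le Cb$.*

*Proof.* On each cube, expand $\tilde G_a(y,\cdot)$ in a bounded polynomial basis. There are $O(n)$ coefficients in total. Each has the form $\mathbb P_n[\xi\mathbf 1\{Y\le y\}]$, with $|\xi|$ and $\mathbb E\xi^2$ at most $Cb^{-\omega}$. Treating positive and negative parts separately, we may assume $\xi\ge0$.

Since $nb^A=\log n$, Bernstein's inequality bounds the probability of a deviation $C'b$ by $2n^{-cC'^2}$. Apply this to the open and closed half-lines ending at the $j/n$ quantiles of $Y$, and take a union bound. Monotonicity extends the bound to all $y$, with additional error $Cb^{-\omega}/n\le Cb$. Then add the bias from (2). The second claim follows from A2 and integration by parts. ∎

For a centered random element $\xi$ of a Hilbert space, let $\mathcal N(\xi)^2$ be the Hilbert–Schmidt norm of its covariance operator. Then $\mathcal N(\xi)$ is the Schatten 4-norm of the map $g\mapsto\langle\xi,g\rangle$ into square-integrable random variables. In particular, $\mathcal N$ satisfies the triangle inequality.

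**Lemma A2.** *(i) $\mathbb E\{\mathsf S(\hat\xi)-\|\mathbb E\hat\xi\|\}^2\le3\,\mathcal N(\hat\xi-\mathbb E\hat\xi)^2$.*

*(ii) Let $\xi(x)$ be a centered Hilbert-valued random function whose restrictions to different cubes of $\mathcal Q_\varepsilon$ are uncorrelated. Put $\sigma(x)^2=\mathbb E\|\xi(x)\|^2$. For either norm of Section 3.3,*

$$
\mathcal N(\xi)^2\le\varepsilon^\theta\|\sigma\|_\infty\|\sigma\|_{L_2}.
$$

*Proof.* (i) Write $\mu=\|\mathbb E\hat\xi\|$ and $Z=\langle\hat\xi,\hat\xi'\rangle$. Then $Z$ has mean $\mu^2$ and variance at most $2\mu^2\mathcal N^2+\mathcal N^4$. If $\mu\ge\mathcal N$, use $|\mathsf S-\mu|\le|Z-\mu^2|/\mu$. Otherwise use $|\mathsf S-\mu|^2\le|Z-\mu^2|$.

(ii) Each cube has volume at most $\varepsilon^{d/s}$. For $\|\cdot\|_2$ the covariance is block diagonal, so

$$
\mathcal N^4\le\sum_Q\Big(\int_Q\sigma^2\Big)^2\le\varepsilon^{d/s}\|\sigma\|_\infty^2\|\sigma\|_{L_2}^2 .
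$$

For the ICM norm, $\mathcal N^2$ is at most the trace. The trace equals $\sum_Q\mathbb E\|\xi\mathbf 1_Q\|_{\rm ICM}^2\le\varepsilon^{d/s}\|\sigma\|_{L_2}^2$. ∎

We apply (ii) to products of two independent factors. If one factor is centered and independent across cubes, conditioning on the other shows that the product is uncorrelated across those cubes.

**Lemma A3.** *(i) If a signed measure on $[0,1]$ has distribution function $G$ and transform $\phi$, then $\|\phi\|\le C\sup|G|$.*

*(ii) On $\mathcal P_\lambda$, $\sup_x\|\phi_a^{[k]}(x)\|\le C2^{-k(\lambda\wedge2)}$ for all $k\ge0$.*

*Proof.* For (i), write $\phi(w)/w=e^{\mathrm iw}G(1)/w-\mathrm i\int_0^1e^{\mathrm iwy}G(y)dy$ and apply Bessel's inequality.

For (ii), take the central second difference of $G_a(\cdot,x)$ with step $z=2^{-k}$. It is supported in $[-1,2]$ and bounded by $2Lz^{\lambda\wedge2}$. Its Fourier transform has modulus $2(1-\cos wz)|\phi_a(w,x)|/w$. The factor $1-\cos wz$ is bounded below on block $k$, so Bessel's inequality applies again. ∎

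### A.3 Proof of Lemma 1

By (2) and Lemma A1, the means $\zeta_j=\mathbb E\hat\zeta_j$ satisfy $|\zeta_j|\le Cb2^{-j}$ and $\sum_j\zeta_j=(u,v)$. A fold has expected size $n/(14m)$, so

$$
\mathbb E|\hat\zeta_j|^2\le Cb^2+Cm(b2^{-j})^{-\omega}/n\le Cb^22^{j\omega}.
$$

Consider a monomial of degree $l$. Since the folds are independent, its bias comes only from the omitted indices, for which $1\le2^{(\sum j_i-m)/2}$. The bias is therefore at most

$$
2^{-m/2}\Big(\sum_jCb2^{-j/2}\Big)^l\le2^{-m/2}(C'b)^l .
$$

The retained indices satisfy $1\le2^{\omega(m-\sum j_i)}$. By independence and Minkowski's inequality, the estimator has root mean square at most

$$
2^{\omega m}\Big(\sum_jCb2^{-j\omega/2}\Big)^l\le2^{\omega m}(C'b)^l .
$$

The series of $t^p$ and $t_*$ have nonnegative coefficients. At $u=v=C'b\le1/2$, their sums are at most $(2C'b)^p$ and $(2C'b)^2$. Summing over monomials proves the lemma. ∎

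### A.4 Proof of Proposition 1

**Envelope and ripple.** Fix an integer $\nu\ge A+\max(s,\beta,\lambda)+3$. Let $f$ be the density proportional to $\{(y-\frac14)(\frac34-y)\}^\nu$ on $[\frac14,\frac34]$, and let $F$ be its distribution function. For $K\ge1$ define

$$
\Psi_K(y)=c_1K^{-\lambda-1}\frac{d}{dy}\{f(y)^2\cos Ky\}.
$$

The function $f^2$ and its first two derivatives are bounded by $Cf$. We can therefore fix $c_1>0$ so that $|\Psi_K'|\le f/2$ for all $K\ge1$. Also $\int\Psi_K=0$. Hence, for $|z|\le1$, $F+z\Psi_K$ is a distribution function with the same support and mean as $F$.

We have $\|\Psi_K^{(j)}\|_\infty\le CK^{j-\lambda}$ for $j\le\lceil\lambda\rceil$, so $\Psi_K$ is $(\lambda,C)$-Hölder. For large $K$, $\|\Psi_K\|_{L_2}\ge\|\Psi_K\|_{L_1}\ge cK^{-\lambda}$.

**The laws.** Let $(X,R)$ be uniform and $D=\mathbf 1\{R\ge0\}$, so that $M=1/2$. Choose smooth $[0,1]$-valued functions $\chi$ and $\bar\chi$ with compact support in $(0,1)^d\times(-1,1)$. We require $\int\chi(x,0)dx>0$, and $\bar\chi=1$ on the support of $\chi$. For $Q\in\mathcal Q_b$ and $h=b^{1/\beta}$, let $\chi_Q$ and $\bar\chi_Q$ be their rescalings to $Q\times(-h,h)$.

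Let $J=\lceil C_3\log n\rceil$, with $C_3$ chosen below, and put $K=\pi J/b\asymp1/\delta_n$. Give each cube an integer $k_Q\in\{0,\dots,J\}$ and a shift $\vartheta_Q=k_Qb/J$. For $x\in Q$ set

$$
F_1(y\mid x,r)=F(y)+\chi_Q\Psi_K(y),\qquad F_0(y\mid x,r)=F(y+\vartheta_Q\bar\chi_Q)+(-1)^{k_Q}\chi_Q\Psi_K(y+\vartheta_Q).
$$

Because $\bar\chi_Q=1$ wherever $\chi_Q\neq0$, the second is a translate of $F+(-1)^{k_Q}\chi_Q\Psi_K$. Generate $Y_0$ and $Y_1$ by applying the two quantile functions to one independent uniform variable. This gives rank invariance.

Within each cube, $F_a-F$ vanishes near the boundary. Its $j$th derivatives are $O(b^{1-j/s})$ in $x$ for $j\le\lceil s\rceil$, and $O(b^{1-j/\beta})$ in $r$ for $j\le\lceil\beta\rceil$. This uses $\vartheta_Q\le b$ and $|\Psi_K|\le Cb$. All these laws therefore belong to $\mathcal P_\lambda$. On $Q$,

$$
\tau(x)=\vartheta_Q\bar\chi_Q(x,0),\qquad \Delta(y,x)=\mathbf 1\{k_Q\text{ odd}\}\,\chi_Q(x,0)\Psi_K(y).
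$$

Draw the $k_Q$ independently, with probabilities $2^{1-J}\binom Jk$ on the even integers for the first prior and on the odd integers for the second. Claim (i) follows. Under the second prior, $\Delta$ is $\Psi_K$ times a nonnegative function of $x$ whose integral is a positive constant. Since $e^{-|x-x'|^2/2}\ge e^{-d/2}$, claim (ii) follows for all three distances.

**Indistinguishability.** It suffices to treat a Poisson sample of mean size $2n$, which contains $n$ observations with probability tending to one. Only observations in $Q\times(-h,0)$ depend on $k_Q$. Since $K\vartheta_Q=\pi k_Q$, the sign in $F_0$ cancels the change of phase. These observations therefore have intensity $np_{\vartheta_Q}$, where

$$
p_\vartheta(y,x,r)=f(y+\vartheta\bar\chi_Q)+c_1K^{-\lambda-1}\chi_Q\,\partial_y^2\{f(y+\vartheta)^2\cos Ky\}.\tag{3}
$$

The same formula holds for both parities, and its oscillating factor does not involve $\vartheta$.

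The expected total number of outcomes outside $I=[\frac14+2b,\frac34-2b]$ is $O(nb^{\nu+1})=o(1)$. We may thus restrict the sample to $y\in I$. There (3) is a polynomial in $\vartheta\in[0,b]$, which we extend to complex arguments $z$.

Let $\varrho(y)\ge2b$ be the distance from $y$ to $\{\frac14,\frac34\}$. For $|z|\le2b$ we have $|p_z-p_0|\le C|z|\varrho^{\nu-1}$ and $p_0\ge c\varrho^\nu$. Integrating over $I\times Q\times(-h,0)$ gives

$$
n\int\frac{|p_z-p_0|^2}{p_0}\le C_2nb^{2+\omega}=C_2\log n .
$$

The constant $C_2$ does not depend on $J$, because $K^{1-\lambda}\le1$.

Let $\mathcal L_z=\exp\{-n\int(p_z-p_0)\}\prod_i(p_z/p_0)(Y_i,X_i,R_i)$, with the product over observations in this region. It is entire in $z$, and it is the likelihood ratio against $p_0$ at each admissible shift. The exponential formula for Poisson processes yields

$$
\mathbb E_0|\mathcal L_z|^2=\exp\Big(n\int\frac{|p_z-p_0|^2}{p_0}\Big)\le n^{C_2},\qquad|z|\le2b .
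$$

Cauchy's formula on circles of radius $b$ then gives $\mathbb E_0|\partial^J\mathcal L_\vartheta|\le J!\,b^{-J}n^{C_2/2}$ for $\vartheta\in[0,b]$. A $J$th difference with step $b/J$ is an integral of the $J$th derivative over $[0,b/J]^J$. Hence

$$
\mathbb E_0\Big|\sum_{k=0}^J(-1)^k\binom Jk\mathcal L_{kb/J}\Big|\le\frac{J!}{J^J}\,n^{C_2/2}\le n^{C_2/2}.
$$

The two mixtures in one cube are therefore within $2^{-J}n^{C_2/2}$ in total variation. The cubes are independent, and there are at most $n$ of them. Choosing $C_3\log2\ge C_2/2+2$ proves (iii). ∎

### A.5 Proof of Theorem 1

The lower bound is Proposition 1 with $\lambda=1$.

For the upper bound, let $K=c_0/\delta_n$ and $\varepsilon=b2^{-m}\le2^{-m/2}/K$. Define $\varpi$ as $\tilde\varpi$ with $G_0$ in place of $\tilde G_0$. Since $-G_0(\cdot,x)$ is the distribution function of a positive measure of bounded mass, $\varpi\ge0$ and $\int\varpi\,dy\le C$. Lemma A1 and integration by parts give $|\tilde\varpi-\varpi|\le CKb\le C\log n$. Thus $1+\varpi\le CV\log n$, and for every $x$,

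$$
\int_{-1}^2V\,dy\le C,\qquad\int_{-1}^2\frac{(1+\varpi)^2}{V}\,dy\le C\log n.\tag{4}
$$

Integrating by parts twice in the Fourier representation of $\Phi$ gives $|\Phi^{(p)}(y)|\le C2^p/(1+y^2)$. Together with (2), this gives the following bounds at the point $(y-\hat\tau(x),x)$:

- $|\partial_y^pG_0^K|\le C(2K)^p\varpi(y,x)/K$ for $p\ge1$.
- For $p\ge0$, $\partial_y^p\hat G_0^K$ has bias at most $C(2K)^p\varepsilon$ and standard deviation at most $C(2K)^pb2^{\omega m/2}$.

The second statement also holds for $\hat G_1^K$. The function $G_0^K$ is entire in $y$, so

$$
\Delta^K(y,x)=G_1^K(y,x)+\sum_{p\ge0}\frac{(-t)^p}{p!}\,\partial_y^pG_0^K(y-\hat\tau(x),x).
$$

Compare this series with $\hat\Delta$ term by term. Groups I and III are independent, $\hat t_0$ is exact, and $\sum_p(2C_1Kb)^p/p!\le2^{m/4}$ by (1). Lemma 1 then gives

$$
|\mathbb E\hat\Delta-\Delta^K|\le C2^{m/4}\{\varepsilon+2^{-m/2}(\varpi/K+\varepsilon)\}\le C2^{-m/4}\,\frac{1+\varpi}{K},
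$$

$$
\operatorname{sd}(\hat\Delta)\le C2^{(\omega+1/4)m}\{b2^{\omega m/2}+\varpi/K+\varepsilon\}\le C\Lambda\log n\,\frac{1+\varpi}{K}.
$$

By (4), the bias of $\hat\Delta/\sqrt V$ has $L_2$ norm $o(1/K)$. The function $\hat\Delta$ is independent across the cubes of $\mathcal Q_b$. Lemma A2(ii), (4) and (1) therefore give $\mathcal N^2\preceq b^{d/(2s)}\Lambda^2/K^2$, which is $o(K^{-2})$ by a power of $n$. By Lemma A2(i),

$$
T_n=\|\Delta^K/\sqrt V\|_{L_2}+o_p(1/K)
$$

uniformly on $\mathcal P$. Under the null the norm on the right is zero, so the size tends to zero.

In general, $\Delta(\cdot,x)$ has bounded total variation, so $\|\Delta-\Delta^K\|_{L_1}\le C/K$. The Cauchy–Schwarz inequality and (4) give $S_1\le C\|\Delta^K/\sqrt V\|_{L_2}+C/K$. The power thus tends to one uniformly when $S_1$ exceeds a large enough multiple of $1/K$. ∎

### A.6 Proof of Theorem 2

We analyze $\hat\gamma$ under a condition that is weaker than Assumption B and can be checked from the data. Say that $P$ satisfies $\mathsf C_\lambda(B)$ if, for all $k\le\bar k$,

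$$
\|\phi_0^{[k]}\|_2\le B\varepsilon_k\qquad\text{and}\qquad\sup_x\|\phi_0^{[k]}(x)\|\le B(2^{-k}+b).
$$

**Lemma A4.** *Let $\lambda\in[1,2]$, and let $P\in\mathcal P$ satisfy $\mathsf C_\lambda(B)$. In either norm, with $C$ depending on $B$,*

$$
\big\|\mathbb E\hat\gamma-\gamma\mathbf 1\{w\le K\}\big\|\le C\rho,\qquad\mathcal N(\hat\gamma-\mathbb E\hat\gamma)^2\le C(\rho_0^2+n^{-c}\rho^2).
$$

*Proof.* Put $\psi_k=\mathbb E\hat\psi_k$ and $\bar\phi_a=\mathbb E\hat\phi_{a,\bar k}$, so that $\bar\phi_0=\sum_k\psi_k$. By (2) and Lemma A3(i), $\|\psi_k(x)-\phi_0^{[k]}(x)\|\le C\varepsilon_k$. Since $\bar k\asymp\log n$ and $Kb\le\log n$, we also have $b\le C(k+1)2^{-k}$ for $k\le\bar k$. Therefore

$$
\|\psi_k\|_2\le C\varepsilon_k,\qquad\sup_x\|\psi_k(x)\|\le C(k+1)2^{-k}.\tag{5}
$$

Summing over $k$ and using $\lambda\le2$ gives

$$
\|w^2\bar\phi_0\|_2\preceq K^2\rho,\qquad\sup_x\|w^2\bar\phi_0(x)\|\preceq K.\tag{6}
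$$

Let $\Gamma=e^{\mathrm iwt}-1-\mathrm iwu$. For $1\le w\le K$, Lemma 1 and (1) give

$$
|\mathbb E\hat\Gamma-\Gamma|\le C2^{-m/4}(wb)^2,\qquad(\mathbb E|\hat\Gamma|^2)^{1/2}\le C\Lambda(wb)^2.\tag{7}
$$

*Bias.* For $w\le K$, independence of the groups gives

$$
\mathbb E\hat\gamma-\gamma=(\bar\phi_1-\phi_1)+e^{\mathrm iw\tau}(\bar\phi_0-\phi_0)+e^{\mathrm iw\hat\tau}\Big\{\sum_k\mathrm iw\psi_k(\mathbb E\hat u_{\eta_k}-u)+\bar\phi_0(\mathbb E\hat\Gamma-\Gamma)\Big\}.
$$

We bound this in $\|\cdot\|_2$, which dominates the ICM norm. The first two terms are $O(\rho)$ by (2) and Lemma A3(i). The sum is at most $C\sum_k2^k\varepsilon_k\eta_k\le C\rho$. By (6) and (7), the last term is $\preceq2^{-m/4}\rho$, and hence $o(\rho)$.

*Noise.* Since $\theta\le\omega$,

$$
\varepsilon^{\theta-\omega}/n\le\rho_0^2\qquad\text{for all }\varepsilon\ge\rho_0.\tag{8}
$$

Up to factors of modulus one, $\hat\gamma-\mathbb E\hat\gamma$ is a sum of terms of six kinds. We apply Lemma A2(ii) to each.

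(a) The terms $\hat\phi_{a,\bar k}-\bar\phi_a$ have $\sigma^2\le C\rho^{-\omega}/n$. By (8), $\mathcal N^2\le C\rho_0^2$.

(b) For $w\psi_k(\hat u_{\eta_k}-\mathbb E\hat u_{\eta_k})$, use (5), (8) and $\eta_k\ge\rho/(k+1)^2$ to get

$$
\mathcal N^2\le C(k+1)2^{k(1-\lambda)}\eta_k^{\theta-\omega}/n\le C(k+1)^{1+2\omega}2^{k(1-\lambda)}\rho_0^2 .
$$

If $\lambda\ge1+\theta/(2A)$, the values of $\mathcal N$ sum to $O(\rho_0)$. Otherwise their sum is $\preceq\rho_0$, and $\rho_0/\rho\le\rho_0/\delta_n^\lambda\le n^{-c}$.

(c) For $w(\hat\psi_k-\psi_k)\mathbb E\hat u_{\eta_k}$, note that $\mathbb E\|w(\hat\psi_k-\psi_k)(x)\|^2\le C2^k\varepsilon_k^{-\omega}/n$. Also $|\mathbb E\hat u_{\eta_k}|\le C(b+\eta_k)\preceq1/K$. Hence $\mathcal N^2\preceq\rho_0^2/K$.

(d) For $w(\hat\psi_k-\psi_k)(\hat u_{\eta_k}-\mathbb E\hat u_{\eta_k})$, both factors are centered, so we may use the finer of their two partitions. This gives

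$$
\mathcal N^2\le C2^k(\varepsilon_k\eta_k)^{-\omega}\min(\varepsilon_k,\eta_k)^\theta/n^2 .
$$

Write $2^k=\rho^{-z}$ with $0\le z\le1/\lambda$, and put $\mu=\max\{\lambda z,\,1-(\lambda-1)z\}\le1$. Up to powers of $\log n$, $\varepsilon_k\eta_k=\rho^{1+z}$ and $\min(\varepsilon_k,\eta_k)=\rho^\mu$.

We have both $1/n\le\rho^{A-\theta}$ and $1/n\preceq\rho^{A/\lambda}$. Raise these to the powers $\mu$ and $2-\mu$ and multiply. It follows that $\mathcal N^2\preceq\rho^{2+e}$, where

$$
e=z+\frac A\lambda\{(\lambda-1)\mu+(2-\lambda)-\lambda z\}\ \ge\ z+(\mu-\lambda z)\ \ge\ z+(1-3z)_+\ \ge\ \frac13 .
$$

Here we used $\lambda z\le\mu\le1$ and $\lambda\le2\le A$.

(e) For $(\hat\phi_{0,\bar k}-\bar\phi_0)\hat\Gamma$, (7) gives $\sigma^2\le C\Lambda^2b^4K^3\rho^{-\omega}/n$. Hence $\mathcal N^2\preceq\Lambda^2b\rho_0^2$.

(f) For $\bar\phi_0(\hat\Gamma-\mathbb E\hat\Gamma)$, use the partition $\mathcal Q_b$. By (6) and (7), $\mathcal N^2\preceq\Lambda^2b^{4+\theta}K^3\rho\preceq\Lambda^2b^{1+\theta}\rho$. Since $A-\theta\ge2$, we have $b^{1+\theta/2}\preceq\rho_0\le\rho$. Hence $\mathcal N^2\preceq\Lambda^2b^{\theta/2}\rho^2$.

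There are $O(\log n)$ terms in (c)–(f). By (1) and $K\ge n^c$, each has $\mathcal N^2\le Cn^{-c}\rho^2$. The triangle inequality for $\mathcal N$ completes the proof. ∎

**Upper bounds.** Let $P\in\mathcal P_\lambda$, and tune the statistic to $\lambda\wedge2$. Lemma A3(ii) gives $\mathsf C_{\lambda\wedge2}(C)$ and $\|\gamma\mathbf 1\{w>K\}\|_2\le C\rho$. Lemmas A2(i) and A4 then yield

$$
\mathbb E(T_{n,\lambda\wedge2}-S)^2\le C(\rho_0\vee\delta_n^{\lambda\wedge2})^2,\qquad S\in\{S_2,S_{\rm ICM}\}.
$$

We always have $\delta_n^2\le q_n$ for large $n$, and $\delta_n^2\le r_n$ when $d/s\le2+1/\beta$. Chebyshev's inequality and $S_1\le\sqrt3S_2$ give the upper bounds in (i) and (ii).

If $\tau$ is known, estimate $\gamma$ by $\mathbb P_n[e^{\mathrm iw\{Y+(1-D)\tau(x)\}}\mathcal K_{\rho_0}(x)]$. Its bias is $O(\rho_0)$ by Lemma A3(i), and $\mathcal N=O(\rho_0)$ as in (a). This gives the upper bound in (iii).

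**Lower bounds.** Proposition 1 supplies the term $\delta_n^\lambda$. It remains to obtain $\rho_0$ using laws with $\tau\equiv0$.

Use the design of Section A.4. Under the null, both potential outcomes have law $F$. Under the alternative, $Y_0$ has law $F$ and $Y_1$ has law $F+\varepsilon\sum_Q\xi_Q\chi_Q\Psi_1$, where the $\xi_Q$ are independent random signs and $h=\varepsilon^{1/\beta}$. Use the partition $\mathcal Q_\varepsilon$ for $S_1$ and $S_2$, and the single cube $\mathcal X$ for $S_{\rm ICM}$. These laws lie in $\mathcal P_\lambda$, have $\tau\equiv0$, and are at distance at least $c\varepsilon$ from the null.

If there are $n_Q$ cubes, the second moment of the mixture likelihood ratio is $\mathbb E(1+a\sum_Q\xi_Q\xi_Q')^n$. Here $\xi'$ is an independent copy of the signs and $0\le a\le C\varepsilon^2h/n_Q$. This moment is at most

$$
\exp(n^2a^2n_Q/2)\le\exp\{Cn^2\varepsilon^{2(A-\theta)}\}.
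$$

With $\varepsilon=c'\rho_0$, the bound tends to one as $c'\to0$, uniformly in $n$. The total variation distance then tends to zero. ∎

### A.7 Proof of Theorem 3

Theorem 1 gives (ii), and shows that $T_n$ contributes $o(1)$ to the size.

Let $\rho_l=q_n\vee\delta_n^{\lambda_l}$. Since $\delta_n^{1/\lceil\log n\rceil}\to e^{-1/A}$, the sequence $\delta_n^{\lambda_l}$ is geometric with ratio bounded away from zero and one. In particular, $\sum_l(q_n/\rho_l)^2\le C$.

By (2), (8) and Lemma A3(i), $\hat\phi_{0,k}^{[k]}$ estimates $\phi_0^{[k]}$ with bias at most $C\varepsilon_k$ and with $\mathcal N^2\le Cq_n^2$. On $\mathcal E$ we also have $\sup_x\|\tilde\phi_0(x)-\phi_0(x)\|\le Cb$. Neither statement uses smoothness in $y$. Take $B$ large relative to these constants.

*Size.* Fix a null law and a grid point. If $\mathsf C_{\lambda_l}(3B)$ fails through its second inequality, the point is not retained on $\mathcal E$. If it fails through the first inequality at some $k$, Lemma A2(i) bounds the probability of retention by

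$$
Cq_n^2/(B\varepsilon_k)^2\le CB^{-2}(q_n/\rho_l)^2 .
$$

If $\mathsf C_{\lambda_l}(3B)$ holds, Lemma A4 applies with $\gamma=0$. For $B'$ large given $B$,

$$
\mathbb P(T_{n,\lambda_l}>B'\rho_l)\le C_BB'^{-2}\{(q_n/\rho_l)^2+n^{-c}\}.
$$

Summing over the grid bounds the size by $CB^{-2}+C_BB'^{-2}+o(1)$. Choosing $B$ and then $B'$ proves (i).

*Power.* Let $P\in\mathcal P_\lambda$, and take the largest grid point $\lambda_l\le\lambda$. Then $\rho_l\le C(q_n\vee\delta_n^\lambda)$. By Lemma A3(ii), the pilot inequalities in Step 2 hold on $\mathcal E$. The other inequalities fail with total probability at most

$$
\sum_{k\le\bar k}Cq_n^2/(B\varepsilon_k)^2\le CB^{-2},
$$

which is below $\alpha/3$ for large $B$. As in Section A.6, $\mathbb E(T_{n,\lambda_l}-S_2)^2\le C\rho_l^2$. Chebyshev's inequality and $S_1\le\sqrt3S_2$ now give (iii). ∎
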